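# Quantum Markov Decision Processes: A Short Proof that Tight Dual Solutions Yield Stationary Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the finite-dimensional, discounted quantum Markov decision processes (q-MDPs) of Saldi, Sanjari and Yüksel. For open-loop and for classical-state-preserving closed-loop policies, those authors showed that the optimal value function is linear and that a stationary optimal policy exists, provided that a dual semi-definite program has a feasible point that is tight at every state. First, we give a short proof of both theorems under the same assumptions. It uses a telescoping sum and the fact that a positive semi-definite matrix with zero trace vanishes, and it needs no fixed point or minimax theorem. It also produces one policy that is optimal for all initial states at once. Next, under these assumptions, we obtain the value function and an optimal policy from one semi-definite program and kernel computations, with no bi-linear program. Finally, a qubit example shows that the closed-loop theorem fails without its assumption.

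## 1 Introduction

In this paper, we revisit the existence of stationary optimal policies for the q-MDPs formulated by Saldi, Sanjari and Yüksel in [8] and analyzed by them in [9]. In this model the state is a density operator, and at each time the controller chooses a quantum channel. A stationary policy must use the same channel at all times, whatever the state. Dynamic programming selects a minimizing channel separately for each state, so it does not by itself give such a policy.

For classical discounted MDPs with finitely many states and actions, stationary optimal policies can be obtained by dynamic programming [2, 4] or by linear programming [3, 6]. We borrow one standard idea from each approach. The first is to verify optimality by summing Bellman residuals along a trajectory. The second is to optimize against an initial distribution of full support, which gives a policy that is optimal from every state [6, Section 6.9].

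Several other quantum models have been studied. Barry, Barry and Aaronson [1] introduced quantum observable MDPs, and Ying and Ying [11] studied reachability in a related model. Tamon and Xie [10] deduced from Blackwell's theory that discounted quantum observable MDPs have stationary optimal policies. Their stationary policies are functions from density operators to actions. They need not be fixed channels, so that result does not answer the present question.

The closest work is [9], which contains the only proofs of its two existence theorems that we know. These are Theorem 2 (open-loop) and Theorem 4 (closed-loop) there, numbered 2.2 and 3.2 in its earlier version. Each is proved under a tightness assumption on a dual semi-definite program (SDP). The argument obtains the dual from Sion's minimax theorem and identifies the value function through Banach's fixed point theorem. It then observes that a channel minimizing the Bellman expression at the discounted average of a trajectory also minimizes it at each point of that trajectory. Since the average depends on the policy, the authors conclude with a closed-graph argument and Kakutani's theorem.

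Our proof keeps this averaging idea but applies it to the maximally mixed state. That state dominates a positive multiple of every density operator and does not depend on the policy, so no fixed point is needed. We use no result of [8] or [9] in our proofs.

### 1.1 Contributions

- In Section 2, we show that if the Bellman equation has a linear solution, then any channel attaining its minimum at the maximally mixed state is optimal from every initial state (Theorem 1). This is the whole existence argument.
- In Section 3, under Assumption 1 of [9], we deduce linearity of the open-loop value function, stationary optimality and exactness of the SDP (Theorem 2). We then compute the value function and a policy from one SDP and one kernel vector (Proposition 1).
- In Section 4, under Assumption 2 of [9], we do the same for classical-state-preserving closed-loop policies, with one kernel vector for each classical state (Theorem 3 and Proposition 2).
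- In Section 6, we show that these computations also test the two assumptions (Proposition 3), and that Assumption 2 cannot be omitted (Example 1).

As in [9], all Hilbert spaces are finite-dimensional and the cost is discounted.

## 2 Quantum Markov Decision Processes

In this section, we recall the model and prove the verification theorem on which the later sections rest.

### 2.1 The Model and the Two Classes of Policies

Let $\mathcal H_{\mathsf X}$ and $\mathcal H_{\mathsf A}$ be complex Hilbert spaces, and put $n=\dim\mathcal H_{\mathsf X}$. We write $\mathcal D(\mathcal H)$ for the density operators on $\mathcal H$, that is, the positive semi-definite operators of unit trace. For Hermitian operators, $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $A\succeq0$ means that $A$ is positive semi-definite. Equivalently, $\langle A,\rho\rangle\ge0$ for every density operator $\rho$. A channel $\Phi$ is a completely positive, trace-preserving linear map. Its adjoint $\Phi^\dagger$ also preserves positive semi-definiteness.

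A q-MDP is given by a channel $\mathcal N$ from $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$ to $\mathcal H_{\mathsf X}$, a Hermitian cost operator $c$ on $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$, and a discount factor $\beta\in(0,1)$.

Let $\mathcal G$ be a set of channels from $\mathcal H_{\mathsf X}$ to $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$. A *$\mathcal G$-policy* is a sequence $\boldsymbol\gamma=\{\gamma_t\}_{t\ge0}$ in $\mathcal G$. It is *stationary*, written $\{\gamma\}$, if $\gamma_t=\gamma$ for all $t$. From an initial state $\rho_0\in\mathcal D(\mathcal H_{\mathsf X})$, the evolution and the cost are

$$
\sigma_t=\gamma_t(\rho_t),\qquad \rho_{t+1}=\mathcal N(\sigma_t),\qquad V(\boldsymbol\gamma,\rho_0)=\sum_{t=0}^\infty\beta^t\langle c,\sigma_t\rangle .
$$

The optimal value $V^*_{\mathcal G}(\rho_0)$ is the infimum of this cost over all $\mathcal G$-policies. A policy attaining it is *optimal for $\rho_0$*.

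Fix an orthonormal basis $\{|x\rangle\}_{x\in\mathsf X}$ of $\mathcal H_{\mathsf X}$ and put $P_x=|x\rangle\langle x|$.

**Definition 1** ([8, 9]). *Open-loop* policies and *classical-state-preserving closed-loop* policies are the $\mathcal G$-policies for the following two sets of channels, respectively:

$$
\begin{aligned}
\mathrm C_o&=\{\gamma:\ \operatorname{Tr}_{\mathsf A}\gamma(\rho)=\rho\ \text{ for all }\rho\in\mathcal D(\mathcal H_{\mathsf X})\},\\
\mathrm C_w&=\{\gamma:\ \operatorname{Tr}_{\mathsf A}\gamma(P_x)=P_x\ \text{ for all }x\in\mathsf X\}.
\end{aligned}
$$

Their optimal value functions are denoted by $V_o^*$ and $V_w^*$.

For each $\pi\in\mathcal D(\mathcal H_{\mathsf A})$, the *appending channel* $\rho\mapsto\rho\otimes\pi$ belongs to $\mathrm C_o$.

### 2.2 Verification Theorem for Linear Value Functions

The hypothesis of the next theorem is the Bellman equation for the linear function $\langle\xi,\cdot\rangle$.

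**Theorem 1.** *Suppose that a Hermitian operator $\xi$ on $\mathcal H_{\mathsf X}$ satisfies*

$$
\min_{\gamma\in\mathcal G}\,\langle c+\beta\mathcal N^\dagger(\xi),\gamma(\rho)\rangle=\langle\xi,\rho\rangle\qquad\text{for all }\rho\in\mathcal D(\mathcal H_{\mathsf X}).\tag{1}
$$

*Let $\gamma^*$ attain the minimum at $\rho=I/n$. Then, for every $\rho_0$, the stationary policy $\{\gamma^*\}$ is optimal and $V^*_{\mathcal G}(\rho_0)=\langle\xi,\rho_0\rangle$.*

*Proof.* For $\gamma\in\mathcal G$, put

$$
D_\gamma=\gamma^\dagger\big(c+\beta\mathcal N^\dagger(\xi)\big)-\xi .
$$

By (1), $\langle D_\gamma,\rho\rangle\ge0$ for every $\rho$, so $D_\gamma\succeq0$. The choice of $\gamma^*$ gives $\operatorname{Tr}D_{\gamma^*}=0$. Hence $D_{\gamma^*}=0$.

Along any $\mathcal G$-policy,

$$
\langle c,\sigma_t\rangle=\langle\xi,\rho_t\rangle-\beta\langle\xi,\rho_{t+1}\rangle+\langle D_{\gamma_t},\rho_t\rangle .
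$$

All these terms are bounded in $t$. Multiplying by $\beta^t$ and summing gives

$$
V(\boldsymbol\gamma,\rho_0)=\langle\xi,\rho_0\rangle+\sum_{t=0}^\infty\beta^t\langle D_{\gamma_t},\rho_t\rangle .
$$

The last sum is non-negative for every policy and is zero for $\{\gamma^*\}$. ∎

**Remark 1.** Condition (1) is also necessary for one stationary policy $\{\gamma^*\}$ to be optimal from all initial states. The cost of such a policy is linear in $\rho$, say $\langle\xi,\rho\rangle$. Using $\gamma$ once and $\gamma^*$ afterwards costs $\langle c+\beta\mathcal N^\dagger(\xi),\gamma(\rho)\rangle$. By optimality this is at least $\langle\xi,\rho\rangle$, with equality for $\gamma=\gamma^*$.

## 3 Optimal Open-loop Quantum Policies

We first state the SDPs and the assumption of [9], and then apply Theorem 1.

### 3.1 SDP Formulation and Stationary Optimality

Define

$$
\mathrm T(\sigma)=\operatorname{Tr}_{\mathsf A}(\sigma)-\beta\mathcal N(\sigma),\qquad M_\xi=c-\mathrm T^\dagger(\xi)=c+\beta\mathcal N^\dagger(\xi)-\xi\otimes I .
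$$

The primal and dual programs, over Hermitian $\sigma$ and $\xi$, are

$$
\begin{aligned}
(\mathbf{SDP})\quad&\min\ \langle c,\sigma\rangle&&\text{s.t. }\ \mathrm T(\sigma)=(1-\beta)\rho_0,\ \ \sigma\succeq0,\\
(\mathbf{SDP}^\dagger)\quad&\max\ (1-\beta)\langle\xi,\rho_0\rangle&&\text{s.t. }\ M_\xi\succeq0 .
\end{aligned}
$$

The *occupation operator* of a policy is $\sigma^{\boldsymbol\gamma}=(1-\beta)\sum_t\beta^t\sigma_t$. It is positive semi-definite, and $\langle c,\sigma^{\boldsymbol\gamma}\rangle=(1-\beta)V(\boldsymbol\gamma,\rho_0)$.

For $\gamma\in\mathrm C_o$ we have $\langle\xi\otimes I,\gamma(\rho)\rangle=\langle\xi,\rho\rangle$, and therefore

$$
\langle M_\xi,\gamma(\rho)\rangle=\langle c+\beta\mathcal N^\dagger(\xi),\gamma(\rho)\rangle-\langle\xi,\rho\rangle .\tag{2}
$$

**Assumption 1** ([9, Assumption 1]). There is a Hermitian $\xi^*$ with $M_{\xi^*}\succeq0$ such that

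$$
\min_{\pi\in\mathcal D(\mathcal H_{\mathsf A})}\langle c+\beta\mathcal N^\dagger(\xi^*),\rho\otimes\pi\rangle=\langle\xi^*,\rho\rangle\qquad\text{for all }\rho\in\mathcal D(\mathcal H_{\mathsf X}).
$$

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) $V_o^*=\langle\xi^*,\cdot\rangle$, and there is an appending channel $\gamma^*$ such that $\boldsymbol\gamma^*=\{\gamma^*\}$ is an optimal open-loop policy for every $\rho_0$.*

*(b) For every $\rho_0$, the operators $\sigma^{\boldsymbol\gamma^*}$ and $\xi^*$ solve $(\mathbf{SDP})$ and $(\mathbf{SDP}^\dagger)$, and both programs have value $(1-\beta)V_o^*(\rho_0)$.*

*Proof.* (a) Take $\xi=\xi^*$ in (2). The left side is non-negative for every $\gamma\in\mathrm C_o$, since $M_{\xi^*}\succeq0$. By Assumption 1, for each $\rho$ some appending channel makes it zero. Thus (1) holds for $\mathcal G=\mathrm C_o$, with an appending channel as a minimizer at $I/n$. Apply Theorem 1.

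(b) Along $\boldsymbol\gamma^*$ we have $\mathrm T(\sigma_t)=\rho_t-\beta\rho_{t+1}$. Summing gives $\mathrm T(\sigma^{\boldsymbol\gamma^*})=(1-\beta)\rho_0$, so $\sigma^{\boldsymbol\gamma^*}$ is feasible. Any feasible pair $(\sigma,\xi)$ satisfies

$$
\langle c,\sigma\rangle-(1-\beta)\langle\xi,\rho_0\rangle=\langle c,\sigma\rangle-\langle\xi,\mathrm T(\sigma)\rangle=\langle M_\xi,\sigma\rangle\ge0 .\tag{3}
$$

By (a), both objectives equal $(1-\beta)V_o^*(\rho_0)$ at $(\sigma^{\boldsymbol\gamma^*},\xi^*)$. Hence both points are optimal. ∎

### 3.2 Computation of Optimal Cost Function and Policy

In [9], $V_o^*$ is approximated by solving one SDP for each point of a net of states, and a policy is found from a bi-linear program. It is enough to solve the dual at the maximally mixed state.

> **Method 1.**
> 1. Find $\hat\xi$ maximizing $\operatorname{Tr}\xi$ subject to $M_\xi\succeq0$.
> 2. Choose a unit vector $|a\rangle$ in the kernel of $\operatorname{Tr}_{\mathsf X}M_{\hat\xi}$.
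> 3. Return $\langle\hat\xi,\cdot\rangle$ and $\gamma^*(\rho)=\rho\otimes|a\rangle\langle a|$.

**Proposition 1.** *Under Assumption 1, the unique maximizer in Step 1 is $\xi^*$, and the kernel in Step 2 is non-zero. The method returns $V_o^*$ and a stationary open-loop policy that is optimal for every $\rho_0$.*

*Proof.* If $M_\xi\succeq0$, then Theorem 2(b) gives $\langle\xi,\rho\rangle\le\langle\xi^*,\rho\rangle$ for all $\rho$. Thus $\xi^*-\xi\succeq0$, and $\operatorname{Tr}\xi<\operatorname{Tr}\xi^*$ unless $\xi=\xi^*$.

By (2), Assumption 1 at $\rho=I/n$ says that

$$
\min_\pi\,\langle\operatorname{Tr}_{\mathsf X}M_{\xi^*},\pi\rangle=\min_\pi\,\langle M_{\xi^*},I\otimes\pi\rangle=0 .
$$

So the least eigenvalue of $\operatorname{Tr}_{\mathsf X}M_{\xi^*}$ is zero, and $\pi=|a\rangle\langle a|$ attains this minimum. Theorem 1 therefore applies to the returned channel. ∎

**Remark 2.** The bi-linear program of [9] is $(\mathbf{SDP})$ with the extra constraint $\sigma=\operatorname{Tr}_{\mathsf A}(\sigma)\otimes\pi$, where $\pi\in\mathcal D(\mathcal H_{\mathsf A})$. Under Assumption 1, the occupation operator of the returned policy solves $(\mathbf{SDP})$ and meets this constraint with $\pi=|a\rangle\langle a|$. It is therefore a global solution of that program.

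## 4 Optimal Classical-state-preserving Closed-loop Quantum Policies

We proceed as in Section 3, with the dual variable now diagonal in the basis $\{|x\rangle\}$.

### 4.1 SDP Formulation and Stationary Optimality

Let $\mathcal N_{qc}(\rho)=\sum_x\langle x|\rho|x\rangle P_x$ be the orthogonal projection onto diagonal operators. The programs of [9] are

$$
\begin{aligned}
(\mathbf{SDP\text{-}w})\quad&\min\ \langle c,\sigma\rangle&&\text{s.t. }\ \mathcal N_{qc}(\mathrm T(\sigma))=(1-\beta)\mathcal N_{qc}(\rho_0),\ \ \sigma\succeq0,\\
(\mathbf{SDP\text{-}w}^\dagger)\quad&\max\ (1-\beta)\langle\xi,\rho_0\rangle&&\text{s.t. }\ M_\xi\succeq0,\ \ \xi\text{ diagonal}.
\end{aligned}
$$

In [9], the dual variable is an arbitrary Hermitian operator, but it enters the dual and the assumption below only through its image under $\mathcal N_{qc}$. We take that image as the variable.

The next identity appears in [9], where it is derived from a structure theorem for $\mathrm C_w$. We prove it directly. It is needed for the SDP and for the computation, but not for the existence of a stationary optimal policy.

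**Lemma 1.** *If $\gamma\in\mathrm C_w$, then $\mathcal N_{qc}\circ\operatorname{Tr}_{\mathsf A}\circ\,\gamma=\mathcal N_{qc}$. Consequently, (2) holds for $\gamma\in\mathrm C_w$ and diagonal $\xi$.*

*Proof.* The operator $E_x=\gamma^\dagger(P_x\otimes I)$ is positive semi-definite, and

$$
\langle y|E_x|y\rangle=\langle P_x,\operatorname{Tr}_{\mathsf A}\gamma(P_y)\rangle=\delta_{xy}.
$$

A zero diagonal entry of a positive semi-definite matrix forces its row and column to vanish. Hence $E_x=P_x$. This says that $\langle P_x,\operatorname{Tr}_{\mathsf A}\gamma(\rho)\rangle=\langle P_x,\rho\rangle$ for all $x$ and $\rho$, which gives both claims. ∎

**Assumption 2** ([9, Assumption 2]). There is a diagonal Hermitian $\xi^*$ with $M_{\xi^*}\succeq0$ such that

$$
\min_{\gamma\in\mathrm C_w}\langle c+\beta\mathcal N^\dagger(\xi^*),\gamma(\rho)\rangle=\langle\xi^*,\rho\rangle\qquad\text{for all }\rho\in\mathcal D(\mathcal H_{\mathsf X}).
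$$

**Remark 3.** Theorem 4 of [9] does not repeat this assumption in its statement. The assumption is in force in that section, and the proof uses $\xi^*$. Example 1 shows that the statement is false without it.

**Theorem 3.** *Under Assumption 2, the following hold.*

*(a) $V_w^*=\langle\xi^*,\cdot\rangle$, and there is $\gamma^*\in\mathrm C_w$ such that $\boldsymbol\gamma^*=\{\gamma^*\}$ is an optimal classical-state-preserving closed-loop policy for every $\rho_0$.*

*(b) For every $\rho_0$, the operators $\sigma^{\boldsymbol\gamma^*}$ and $\xi^*$ solve $(\mathbf{SDP\text{-}w})$ and $(\mathbf{SDP\text{-}w}^\dagger)$, and both programs have value $(1-\beta)V_w^*(\rho_0)$.*

*Proof.* (a) The equation in Assumption 2 is (1) with $\mathcal G=\mathrm C_w$. Apply Theorem 1.

(b) By Lemma 1, $\mathcal N_{qc}(\mathrm T(\sigma_t))=\mathcal N_{qc}(\rho_t-\beta\rho_{t+1})$ along $\boldsymbol\gamma^*$. Summing shows that $\sigma^{\boldsymbol\gamma^*}$ is feasible. For feasible $\sigma$ and diagonal $\xi$,

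$$
\langle\xi,\mathrm T(\sigma)\rangle=\langle\xi,\mathcal N_{qc}(\mathrm T(\sigma))\rangle=(1-\beta)\langle\xi,\rho_0\rangle .
$$

So (3) holds for every feasible pair. By (a), both objectives equal $(1-\beta)V_w^*(\rho_0)$ at $(\sigma^{\boldsymbol\gamma^*},\xi^*)$, and hence both points are optimal. ∎

### 4.2 Computation of Optimal Cost Function and Policy

In [9], $V_w^*$ is computed from $n$ SDPs, and a policy from a bi-linear program. Again one SDP is enough. For an operator $M$ on $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$, write $M^{(x)}=(\langle x|\otimes I)\,M\,(|x\rangle\otimes I)$ for its diagonal blocks.

> **Method 2.**
> 1. Find $\hat\xi$ maximizing $\operatorname{Tr}\xi$ over diagonal $\xi$ with $M_\xi\succeq0$.
> 2. For each $x$, choose a unit vector $|a_x\rangle$ in the kernel of $M_{\hat\xi}^{(x)}$.
> 3. Return $\langle\hat\xi,\cdot\rangle$ and $\gamma^*(\rho)=\sum_x\langle x|\rho|x\rangle\,P_x\otimes|a_x\rangle\langle a_x|$.

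The map $\gamma^*$ is the channel with Kraus operators $(|x\rangle\otimes|a_x\rangle)\langle x|$, and it belongs to $\mathrm C_w$.

**Proposition 2.** *Under Assumption 2, the unique maximizer in Step 1 is $\xi^*$, and all kernels in Step 2 are non-zero. The method returns $V_w^*$ and a stationary classical-state-preserving closed-loop policy that is optimal for every $\rho_0$.*

*Proof.* By Theorem 3(b), $\xi^*-\xi\succeq0$ for every feasible $\xi$. So $\xi^*$ is the unique maximizer of the trace. Put $M=M_{\xi^*}$.

Fix $x$. Assumption 2 at $\rho=P_x$, together with (2), gives $\gamma\in\mathrm C_w$ with $\langle M,\gamma(P_x)\rangle=0$. Since $\operatorname{Tr}_{\mathsf A}\gamma(P_x)=P_x$, the diagonal blocks of $\gamma(P_x)$ with index $y\ne x$ have zero trace. Positivity then forces $\gamma(P_x)=P_x\otimes\pi_x$ for a density operator $\pi_x$. Thus $\langle M^{(x)},\pi_x\rangle=0$, and the positive semi-definite block $M^{(x)}$ is singular.

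The returned channel satisfies

$$
\langle M,\gamma^*(\rho)\rangle=\sum_x\langle x|\rho|x\rangle\,\langle a_x|M^{(x)}|a_x\rangle=0\qquad\text{for all }\rho.\tag{4}
$$

By (2), it attains the minimum in (1), and Theorem 1 applies. ∎

**Remark 4.** The closed-loop bi-linear program of [9] adds to $(\mathbf{SDP\text{-}w})$ a variable $\gamma\in\mathrm C_w$, written as a Choi matrix, and the constraint $\sigma=\gamma\big((1-\beta)\rho_0+\beta\mathcal N(\sigma)\big)$. The occupation operator of a stationary policy $\{\gamma\}$ meets this constraint, because

$$
(1-\beta)\sum_t\beta^t\rho_t=(1-\beta)\rho_0+\beta\mathcal N(\sigma^{\boldsymbol\gamma}).
$$

Under Assumption 2, Method 2 therefore also gives a global solution of that program.

## 5 Conclusion

Under the tightness assumptions of [9], linearity of the value function and stationary optimality follow from one observation: a positive semi-definite Bellman residual that vanishes at the maximally mixed state is the zero operator. The same observation gives a policy independent of the initial state and, under these assumptions, removes the need for bi-linear programming.

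### 5.1 Some Future Research Directions

Methods 1 and 2 are stated for exact SDP solutions, and their sensitivity to numerical error remains to be studied. A second question is how much is lost by using a stationary policy when the Bellman equation has no linear solution.

## 6 Appendix

### 6.1 Necessary and Sufficient Conditions for Assumptions 1 and 2

The appendix of [9] expresses Assumption 1 through the kernels of $\operatorname{Tr}_{\mathsf X}(M_\xi(\rho\otimes I))$ for all $\rho$. Only $\rho=I/n$ needs to be checked.

**Proposition 3.** *Assumption 1 holds if and only if Step 1 of Method 1 has a maximizer for which the kernel in Step 2 is non-zero. Assumption 2 holds if and only if Step 1 of Method 2 has a maximizer for which all kernels in Step 2 are non-zero.*

*Proof.* Necessity is contained in Propositions 1 and 2. For sufficiency, let $\hat\xi$ be such a maximizer.

In the open-loop case, $M_{\hat\xi}\succeq0$ and $I-\rho\succeq0$ give

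$$
0\le\big\langle M_{\hat\xi},\rho\otimes|a\rangle\langle a|\big\rangle\le\big\langle M_{\hat\xi},I\otimes|a\rangle\langle a|\big\rangle=0
$$

for every density operator $\rho$. Hence $\min_\pi\langle M_{\hat\xi},\rho\otimes\pi\rangle=0$, which by (2) is Assumption 1.

In the closed-loop case, $\langle M_{\hat\xi},\gamma(\rho)\rangle\ge0$ for every $\gamma\in\mathrm C_w$. The computation (4), with $M=M_{\hat\xi}$, shows that the returned channel gives equality. By Lemma 1 and (2), this is Assumption 2. ∎

### 6.2 Assumption 2 Cannot Be Omitted

**Example 1.** Let $\mathsf X=\{0,1\}$, and let $\mathcal H_{\mathsf A}$ and $\beta\in(0,1)$ be arbitrary. Let $P_\pm$ be the projections onto $(|0\rangle\pm|1\rangle)/\sqrt2$, and take

$$
\mathcal N=\operatorname{Tr}_{\mathsf A},\qquad c=P_+\otimes I,\qquad\rho_0=P_+ .
$$

The cost at time $t$ is $\langle P_+,\rho_{t+1}\rangle\ge0$. It vanishes exactly when $\rho_{t+1}=P_-$.

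Put $Z=P_0-P_1$ and fix $\pi\in\mathcal D(\mathcal H_{\mathsf A})$. The channels $\rho\mapsto Z\rho Z\otimes\pi$ and $\rho\mapsto\rho\otimes\pi$ both lie in $\mathrm C_w$. Using the first at time $0$ and the second afterwards gives $\rho_t=P_-$ for all $t\ge1$. Hence $V_w^*(P_+)=0$.

Suppose that a stationary policy $\{\gamma\}$ with $\gamma\in\mathrm C_w$ had zero cost, and put $\Phi=\operatorname{Tr}_{\mathsf A}\circ\,\gamma$. Then $\rho_1=\rho_2=P_-$, so $\Phi(P_+)=\Phi(P_-)=P_-$. Adding these gives $\Phi(I)=2P_-$. But $\gamma\in\mathrm C_w$ gives $\Phi(I)=\Phi(P_0)+\Phi(P_1)=I$, a contradiction. Thus no stationary classical-state-preserving closed-loop policy is optimal for $\rho_0$.

## References

[1] J. Barry, D. T. Barry and S. Aaronson, Quantum partially observable Markov decision processes, *Phys. Rev. A* 90 (2014), 032311.

[2] D. Blackwell, Discounted dynamic programming, *Ann. Math. Statist.* 36 (1965), 226–235.

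[3] F. d'Epenoux, Sur un problème de production et de stockage dans l'aléatoire, *Revue Française de Recherche Opérationnelle* 14 (1960), 3–16.

[4] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, 1996.

[5] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018. (Background on channels, adjoints and Kraus operators.)

[6] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Wiley, 1994.

[7] L. Vandenberghe and S. Boyd, Semidefinite programming, *SIAM Review* 38 (1996), 49–95. (Background on the weak duality computation (3).)

[8] N. Saldi, S. Sanjari and S. Yüksel, Quantum Markov decision processes: General theory, approximations, and classes of policies, *SIAM J. Control Optim.* 63 (2025), 1156–1183.

[9] N. Saldi, S. Sanjari and S. Yüksel, Quantum Markov decision processes: Dynamic and semi-definite programs for optimal solutions, arXiv:2402.14651. An earlier version is titled "Quantum Markov decision processes Part II: Optimal solutions and algorithms".

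[10] C. Tamon and W. Xie, A note on quantum Markov models, arXiv:1911.01953, 2019.

[11] S. Ying and M. Ying, Reachability analysis of quantum Markov decision processes, *Information and Computation* 263 (2018), 31–51.
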